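\documentclass[conference]{IEEEtran}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}

\newcommand\St{\mathbb{S}}
\newcommand\Ac{\mathbb{A}}
\newcommand\Go{\mathbb{G}}
\newcommand\X{\mathcal{X}}
\newcommand\Tr{\mathcal{T}}
\newcommand\Cmax{\textsc{Cmax}}
\newcommand\Standby{\textsc{Standby}}

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\begin{document}

\title{Real-Time Planning and Execution using Inaccurate Models with Near-Optimal Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robot that plans with an inaccurate model learns of the errors only by acting, and must keep acting while it replans. The \Cmax{} algorithm of Vemula, Oza, Bagnell and Likhachev reaches a goal within $|\St|(|\X|+1)$ timesteps, where $\St$ is the state space and $\X$ is the set of incorrectly modeled transitions. This guarantee needs a search of the whole state space before every action. It also assumes that the model always retains a path avoiding the known errors. We remove both conditions. Our algorithm \Standby{} does the work of $O(K)$ state expansions per action, for any $K\ge1$, and needs at most $|\St|(|\X|+1)+|\St|/K$ timesteps under that assumption. The leading constant is optimal for deterministic algorithms, even with unlimited computation. Without the assumption, \Standby{} still reaches a goal. It takes $O(|\St|(|\Ac|+|\X|))$ timesteps for reversible models with action set $\Ac$, which is optimal. For general models its bound is quadratic in $|\X|$, and we show that this is necessary up to a logarithmic factor.
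\end{abstract}

\section{Introduction}

The models that robots use for planning are wrong in places, and those places are seldom known before execution. Consider a mobile robot on a ramp that its model takes to be dry. If the ramp is icy, the robot may slide to a state far from its plan. It now needs a new plan, but it cannot stop to compute one, and whatever it does in the meantime changes the state from which that plan must start. The remaining way to the goal may even use a transition that the model considers useless.

\Cmax{} \cite{cmax} handles model errors by penalizing each transition found to be incorrect and replanning. Its main theorem assumes that a path avoiding the penalized transitions always exists, and gives two bounds. With a bounded number $K$ of expansions per action, the stated bound is $|\St|^2$ timesteps, however accurate the model is. With $K=|\St|$, which gives up real-time operation, the bound is $|\St|(|\X|+1)$. The follow-up \Cmax{}++ \cite{cmaxpp} assumes an optimistic model instead, and states a bound of $|\St|^3$. Neither result shows that a real-time robot benefits from a nearly correct model.

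In this work we present \Standby{}, a real-time algorithm that prepares for the next failure while it executes the current plan. It matches the full-search bound up to one additive term, paid once over the whole execution. When the model runs out of paths to the goal, \Standby{} uses the model to organize a search for the missing transitions, so it needs no assumption on the model to complete the task. Table~\ref{tab:results} lists the guarantees together with our lower bounds. One of the lower bounds also shows that the $|\St|^2$ bound cannot hold as stated, since every valid bound must depend on $|\X|$ or $|\Ac|$.

\begin{table*}[t]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Condition on the model} & \textbf{Earlier bound} & \textbf{\Standby{}, any $K\ge1$} & \textbf{Lower bound}\\
\hline
Assumption~\ref{as:small} & $|\St|(k+1)$ if $K=|\St|$ \cite{cmax} & $n(k+1)+n/K$ & $(1-o(1))\,n(k+1)$\\
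\hline
Reversible & $O(n^2b)$ \cite{ks} & $nb+12n(k+1)$ & $\Omega(n(b+k))$\\
\hline
None & $O(n^2b)$ \cite{ks} & $nb+2n(k+1)(2\Delta+k+5)$ & $\Omega(nk(\Delta+k)/\log(\Delta+k))$\\
\hline
\end{tabular}
\caption{Timesteps to reach a goal with $n$ non-goal states, $b$ actions, $k$ incorrect pairs and a model of deficiency $\Delta$. \Standby{} also never exceeds $O(n^2b)$. Section~\ref{sec:lower} gives the parameter ranges of the lower bounds.}
\label{tab:results}
\end{table*}

\section{Preliminaries}

We use the deterministic shortest path setting of \cite{cmax}. The environment is $M=(\St,\Ac,\Go,f,c)$, with finite state and action spaces, a nonempty set $\Go$ of absorbing goals, dynamics $f:\St\times\Ac\to\St$, and costs in $[0,1]$. As in \cite{cmax}, \emph{a goal is reachable under $f$ from every state}. We write
\[
n=|\St\setminus\Go|\le|\St|-1,\qquad b=|\Ac|.
\]
A \emph{pair} is an element of $(\St\setminus\Go)\times\Ac$. We bound the number $T$ of actions executed before a goal is reached, which also bounds the cost incurred.

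A planner is real-time if its computation between consecutive actions is bounded independently of $|\St|$. We count word-RAM operations. A model call, a goal test, a distance evaluation, or an access to an initially blank table indexed by states or pairs is one operation. A planner has \emph{budget} $K$ if it performs $O(Kb)$ operations before each action in the worst case. Up to an absolute constant, this is the work of $K$ expansions. No precomputation is allowed.

\section{Problem Setup}

The robot observes its state, does not know $f$, and has no resets. It can call a model $\hat f$ at any state that it has observed or that an earlier call returned. The set of incorrect pairs is
\[
\X=\{(s,a): f(s,a)\ne\hat f(s,a)\},\qquad k=|\X|.
\]
An incorrect pair may lead anywhere. The robot is not told $n$ or $k$.

We do not assume that the robot can stand still or undo a move. If its budget runs out before a plan is ready, it must still execute some action, which we call a \emph{filler}. Fillers count toward $T$ and may themselves be incorrect pairs. Our upper bounds hold for every rule that chooses fillers within the budget.

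\section{Approach}

A search of the model takes $O(nb)$ operations, and can be spread over many timesteps as in time-bounded search \cite{tba}. Doing this after each failure costs about $n/K$ fillers per failure. \Standby{} avoids the repeated cost by computing, ahead of time, a response to every possible next failure.

\subsection{Routers}

The planner keeps a set $Z$ of \emph{loaded} non-goal states and a set $Y$ of \emph{discarded} pairs. The set $Z$ is always closed, meaning that $\hat f(s,a)\in Z\cup\Go$ for all $s\in Z$ and $a\in\Ac$. Discarding a pair plays the role of the penalty in \cite{jiang,cmax}. A state is \emph{alive} for $Y$ if the model has a path from it to a goal that uses no pair of $Y$.

\begin{definition}[Router]
A router for $(Z,Y)$ is a data structure that decides in $O(1)$ operations whether a given $s\in Z$ is alive for $Y$. If so, it outputs a simple model path from $s$ to a goal avoiding $Y$, using $O(1)$ operations per action.
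\end{definition}

We need two operations on routers. The first handles a state that has not been loaded, and the second anticipates a failure.

\begin{lemma}[\textsc{Extend}]\label{lem:extend}
Let $s\notin Z\cup\Go$, and let $N$ be the set of states outside $Z\cup\Go$ that are reachable from $s$ in the model. A router for $(Z,Y)$ can be extended to a router for $(Z\cup N,Y)$ in $O(b|N|)$ operations. The constants do not grow under repeated extension.
\end{lemma}

\begin{lemma}[\textsc{Prepare}]\label{lem:prepare}
Given $(Z,Y)$, one can build in $O(b|Z|)$ operations a structure that, on receiving any pair $e$, becomes a router for $(Z,Y\cup\{e\})$ in $O(1)$ operations.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:routers}. The second is an application of the independent spanning trees of Georgiadis and Tarjan \cite{gt}.

\subsection{Small State Spaces}

Call $\gamma b$ operations a \emph{unit}. The absolute constant $\gamma$ is chosen so that each linear-time routine in this paper costs at most one unit per state it processes. Before each action, the planner does $O(1)$ bookkeeping, at most one unit of \emph{background} work, and at most $K$ units of \emph{foreground} work. If foreground work remains after those $K$ units, it executes a filler.

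\begin{algorithm}[t]
\caption{\Standby{} (halts on reaching a goal)}
\label{alg:main}
\begin{algorithmic}[1]
\State $Z\gets\emptyset$, $Y\gets\emptyset$, $R\gets$ the empty router
\Loop
\While{the current state $s$ is not in $Z$}
\State \textsc{Extend} $R$ and $Z$ from $s$ in the foreground\label{l:extend}
\EndWhile
\If{the current state is not alive for $Y$}
\State Switch permanently to Algorithm~\ref{alg:sweep}\label{l:switch}
\EndIf
\State Start $\textsc{Prepare}(Z,Y)$ in the background\label{l:prepare}
\State Execute the path given by $R$ until a pair $e$ has an outcome other than $\hat f(e)$\label{l:run}
\State Execute fillers until \textsc{Prepare} has finished\label{l:wait}
\State $Y\gets Y\cup\{e\}$, $R\gets$ the prepared router for $e$\label{l:swap}
\EndLoop
\end{algorithmic}
\end{algorithm}

The procedure is shown in Algorithm~\ref{alg:main}. A failure that comes late in a plan finds the next router already built. A failure that comes early forces the robot to wait, but the waiting is paid for by the steps it did not spend on the plan. We first analyze the algorithm under the assumption of \cite{cmax}.

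\begin{assumption}\label{as:small}
At every timestep, the model has a path from the current state to a goal that avoids all pairs observed to be incorrect so far.
\end{assumption}

As in \cite{cmax}, this is a condition on the execution of the algorithm being analyzed. It holds for all algorithms if every state has a path of correct pairs to a goal.

\begin{theorem}\label{thm:small}
For every budget $K\ge1$, Algorithm~\ref{alg:main} executes at most
\[
n(k+1)+n/K
\]
actions before it reaches a goal or line~\ref{l:switch}. Under Assumption~\ref{as:small} it reaches a goal.
\end{theorem}

The proof is in Appendix~\ref{app:small}. The bound is at most $|\St|(|\X|+1)$ whenever $K\ge n/(k+1)$, so it contains the full-search bound of \cite{cmax}. At $K=1$ it is less than $|\St|(|\X|+2)$. In comparison, \Cmax{} with $K=1$ and a perfect model is LRTA* \cite{korf}, whose worst case is quadratic in $n$ \cite{ks}. The theorem requires no initial cost-to-go estimates.

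\subsection{Large State Spaces}\label{sec:large}

For large spaces, \cite{cmax} generalizes each observed error to a neighborhood under a metric $d$ on $\St$. Let $\X^\xi$ be the set of pairs whose outcome is more than $\xi$ from the prediction. As there, a low-level controller absorbs smaller errors, so every other pair ends at its predicted state. For $\delta>0$, the sphere around $(s,a)$ is $\{(s',a):d(s,s')<\delta\}$.

A failure now discards a whole sphere, and Lemma~\ref{lem:prepare} no longer applies. We therefore drop lines~\ref{l:prepare} and~\ref{l:wait}. In line~\ref{l:swap} we add the sphere around $e$ to $Y$ and rebuild $R$ by a backward search in the foreground.

\begin{assumption}\label{as:large}
At every timestep, the model has a path from the current state to a goal that avoids the spheres around all pairs observed to lie in $\X^\xi$ so far.
\end{assumption}

Let the packing number $\mathcal P(\delta)$ be the largest size of a subset of $\X^\xi$ in which any two pairs with the same action have states at distance at least $\delta$.

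\begin{theorem}\label{thm:large}
Under Assumption~\ref{as:large}, for every budget $K\ge1$, the modified algorithm reaches a goal with
\[
T\le(1+1/K)\,n\,(\mathcal P(\delta)+1).
\]
\end{theorem}

The proof is in Appendix~\ref{app:large}. The corresponding bound in \cite{cmax} needs $K=|\St|$. It is stated with the number $\mathcal C(\delta)$ of radius-$\delta$ spheres needed to cover $\X^\xi$. The triangle inequality gives $\mathcal P(\delta)\le\mathcal C(\delta/2)$, and Appendix~\ref{app:doors} shows that $\mathcal C(\delta)$ itself is not attainable for general metrics.

\subsection{Arbitrary Models}

Relaxing the two assumptions above is posed as an open direction in \cite{cmax}. We now drop them entirely. The way to the goal may then depend on any pair, so the robot may have to try them all. The model remains useful because it predicts how to try many pairs in one walk.

\begin{definition}[Model Graph]
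Let $f^\circ(s,a)=s$ if $\hat f(s,a)\in\Go$, and $f^\circ(s,a)=\hat f(s,a)$ otherwise. The model graph $H^\circ$ has vertex set $\St\setminus\Go$ and one arc $s\to f^\circ(s,a)$ for each pair. With $\mathrm{in}^\circ$ denoting its in-degree, the \emph{deficiency} of the model is
\[
\Delta=\sum_s\max\{0,\mathrm{in}^\circ(s)-b\}.
\]
The model is \emph{reversible} if, for all $u$ and $v$, it has as many arcs $u\to v$ as arcs $v\to u$.
\end{definition}

Reversible models have $\Delta=0$. They include gridworlds and joint lattices in which a blocked move leaves the state unchanged. Both notions concern the model alone and place no restriction on $f$.

A \emph{trail} is a walk with no repeated arc. A \emph{sink component} is a strongly connected component that no arc leaves. Algorithm~\ref{alg:sweep} stores the pairs still to be tried in a family $\Tr$ of arc-disjoint trails of $H^\circ$.

A \emph{surprise} is the first execution, during Algorithm~\ref{alg:sweep}, of a pair $e$ whose outcome is a non-goal state other than $f^\circ(e)$. Every surprise, including one caused by a filler, is appended with its outcome to a list $L$. It also \emph{interrupts} the current round: the planner finishes any computation in progress and begins a new round. The list is kept beside the model, and $\hat f$ is never modified.

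\begin{algorithm}[t]
\caption{\Standby{} -- Sweep (halts on reaching a goal; all computation is in the foreground)}
\label{alg:sweep}
\begin{algorithmic}[1]
\State $s_0\gets$ current state; $Z$, $\Tr$, $L\gets$ empty
\For{each round}
\State $L_0\gets$ the present contents of $L$
\State Compute $\textsc{Update}(L_0)$
\State Follow a stored path to a sink component $C$
\Repeat\Comment{one \emph{pass}}
\State Choose a trail with an arc whose tail is in $C$. Let $P$ be its suffix from the first such arc. Compute simple paths in $H$ from all of $C$ to the start of $P$\label{l:choose}
\State Go to the start of $P$ and execute $P$
\State Remove the executed part of $P$ from its trail, even if interrupted
\Until{interrupted}
\EndFor
\Function{Update}{$L_0$}
\For{each $s$ that is $s_0$ or an outcome in $L_0$}
\If{$s\notin Z$}
\State $N\gets$ states outside $Z$ reachable from $s$ in $H^\circ$
\State Partition the arcs with tails in $N$ into trails (Lemma~\ref{lem:trails}), add these to $\Tr$, and add $N$ to $Z$
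\EndIf
\EndFor
\State Remove the pairs of $L_0$ from their trails, splitting trails as needed
\State Let $H$ be the graph on $Z$ obtained from $H^\circ$ by redirecting each pair of $L_0$ to its outcome
\State Store a simple path in $H$ from each state to a sink component, as a backward search forest
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:general}
For every model and every budget $K\ge1$, Algorithm~\ref{alg:main}, followed if necessary by Algorithm~\ref{alg:sweep}, reaches a goal with
\[
T\le nb+2n(k+1)(2\Delta+k+5),
\]
and also $T=O(n^2b)$. If the model is reversible, then
\[
T\le nb+12n(k+1).
\]
\end{theorem}

The proof is in Appendix~\ref{app:general}. The algorithm does not need to know $\Delta$, or whether the model is reversible. For reversible models and a fixed action set, the bound $O(|\St|(|\X|+1))$ therefore holds in real time and without Assumption~\ref{as:small}.

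\section{Lower Bounds}\label{sec:lower}

We now test these guarantees against worst-case instances. The bounds in this section apply to algorithms that know the whole model and have unlimited computation. All instances have unit costs and one goal, which is reachable from every state.

\subsection{A Corridor with False Doors}

\begin{theorem}\label{thm:doors}
Let $b\ge3$, $0\le k<(b-2)n$ and $q=\lceil (k+1)/(b-2)\rceil$.

(a) There is a reversible model such that every deterministic algorithm has
\[
T\ge(k+1)\max\{n-q+1,\ (n+1)/2\}
\]
in some environment with $k$ incorrect pairs that satisfies Assumption~\ref{as:small}. For a randomized algorithm, the expectation of $T$ is at least $(k+1)(n-q+1)/2$ in some such environment.

(b) There is a reversible model such that every algorithm has expected $T\ge(b-2)n/2$ in some environment with one incorrect pair.
\end{theorem}

The proof is in Appendix~\ref{app:doors}. For $k=o(nb)$ and $n\to\infty$, part (a) gives $(1-o(1))n(k+1)$, so the leading constant of Theorem~\ref{thm:small} is optimal. For $k\le b-3$ it gives exactly $n(k+1)$. Parts (a) and (b) together show that the worst case for reversible models is $\Theta(n(b+k))$ when $k\ge1$.

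Taking $n=3$, $b=5$ and $k=8$ gives $T\ge18>|\St|^2$. With zero initial estimates, this instance meets the hypotheses of the $|\St|^2$ bound in \cite{cmax}. Increasing $b$ rules out every bound that depends on $|\St|$ alone.

\subsection{Layered Trees with Hidden Exits}

One might expect a bound linear in $k$ whenever $\Delta=0$, since each component of such a model can be swept in a single tour. The next theorem rules this out. It applies even to \emph{optimistic} models \cite{cmaxpp}, whose optimal cost-to-go is nowhere larger than the true one.

\begin{theorem}\label{thm:trees}
Let $b\ge2$, $\Delta\ge0$ and $k\ge1$ satisfy $k\ge4\log_2(\Delta+k)+8$, and let $n\ge k(\Delta+k)$. There is a model of deficiency at most $\Delta$ such that every algorithm, possibly randomized, has
\[
\mathbb E[T]\ge\frac{nk(\Delta+k)}{256\,(\log_2(\Delta+k)+2)}
\]
in some environment with at most $k$ incorrect pairs for which the model is optimistic.
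\end{theorem}

The proof is in Appendix~\ref{app:trees}. Together with Theorem~\ref{thm:doors}(b), it shows that Theorem~\ref{thm:general} is optimal in this range up to a factor $O(\log(\Delta+k))$. In the instance, the robot must find one hidden exit in each of a sequence of trees. Logarithmically many errors per tree suffice to make every wrong guess cost $\Omega(n)$ steps.

\section{Related Work}

The closest works are \Cmax{} \cite{cmax} and \Cmax{}++ \cite{cmaxpp}. The setting, both assumptions, the spheres, and the charging of one simple path to each discovered error come from \cite{cmax}. That paper builds on the penalized models of Jiang \cite{jiang} for episodic problems. Planning through transitions known to be incorrect, using stored experience, appears in \cite{cmaxpp}. Koenig and Simmons \cite{ks} proved the $O(n^2b)$ bound for reaching a goal with no model. Their lower bounds use transitions that send the robot back to the start, as ours do.

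Time-Bounded A* \cite{tba} spreads a global search over many actions. Hern\'andez, Baier and As\'in \cite{hba} extend time-bounded search to non-reversible graphs, and Real-Time D* \cite{rtd} combines local and global search in changing worlds. We take the time slicing from this line of work. The use of independent trees to survive a failure goes back to Itai and Rodeh \cite{ir}, and we rely on the linear-time construction for directed graphs in \cite{gt}. Rebuilding a data structure in the background is a standard technique \cite{overmars}.

Deficiency is the usual parameter for exploring an unknown strongly connected directed graph \cite{dp,ah,ft}. Maintaining a family of walks and counting relocations between them is also borrowed from that literature. Those algorithms have no model and no real-time constraint, and their bounds depend on the deficiency of the true graph. Theorems~\ref{thm:general} and~\ref{thm:trees} measure instead how much a model with $k$ errors helps, and do not require strong connectivity. Graph search with predictions \cite{banerjee} also bounds travel by the number of errors, but for predicted distances in undirected graphs.

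\section{Discussion and Conclusion}

The two conditions behind the $|\St|(|\X|+1)$ guarantee have very different prices. Replacing full search by constant computation per action adds at most $|\St|$ timesteps in total. Removing the assumption on the model costs a constant factor for reversible models with a fixed action set, and can cost a factor of nearly $|\X|$ or more for other models.

Several limitations remain. A logarithmic gap separates Theorems~\ref{thm:general} and~\ref{thm:trees}. Like the theorems of \cite{cmax}, ours concern deterministic dynamics and tabular representations, so guarantees under function approximation remain open. \Standby{} may use $O(nb)$ memory, and its search is not confined to the neighborhood of the robot. Finally, our results are worst-case bounds. We have not run experiments, and a planner guided by a good heuristic may be faster on typical tasks.

\appendix

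\subsection{Proofs of Lemmas~\ref{lem:extend} and~\ref{lem:prepare}}\label{app:routers}

\emph{Lemma~\ref{lem:extend}.} Since $Z$ is closed, a forward search from $s$ that stops at $Z\cup\Go$ finds $N$ and all its outgoing arcs. The set $Z\cup N$ is closed.

Call $v\in N$ a seed if a pair $(v,a)\notin Y$ leads in the model to a goal or to an alive state of $Z$, and store this action at $v$. Search backward from the seeds inside $N$, along pairs outside $Y$, storing at each newly reached state the action toward its parent. A model path that leaves $N$ never returns, so the states reached are exactly the alive states of $N$. From each of them the stored actions give a simple path out of $N$. The old router completes it within $Z$, and the whole path is simple. This takes $O(b|N|)$ operations.

Successive extensions write into one shared table. We number states in the order of loading, so the underlying router covers an initial segment of the numbers. A query reads the table for states outside that segment and calls the underlying router on first entering it. The query time is thus independent of the number of extensions. \hfill$\blacksquare$

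\emph{Lemma~\ref{lem:prepare}.} We use the following theorem of Georgiadis and Tarjan \cite{gt}. Let every vertex of a directed graph be reachable from a root $g$. Then one can compute in linear time two spanning trees rooted at $g$ such that, for every vertex $v$, the two tree paths from $g$ to $v$ share only vertices that lie on every path from $g$ to $v$.

Merge all goals into one vertex $g$. For each pair $x=(s,a)\in(Z\times\Ac)\setminus Y$, create a vertex $x$ with arcs $\hat f(s,a)\to x\to s$. Keep the part reachable from $g$. Paths from $g$ to a state $s$ in this graph correspond to model paths from $s$ to a goal that avoid $Y$. Compute the two trees, together with preorder numbers and subtree sizes for constant-time ancestor tests. This takes $O(b|Z|)$ operations.

Now let $e$ and $s$ be given. If $s$ was not kept, it is not alive. If $e$ is an ancestor of $s$ in both trees, then $e$ lies on every path from $g$ to $s$, so $s$ is not alive for $Y\cup\{e\}$. Otherwise, choose a tree in which $e$ is not an ancestor of $s$. Its parent pointers give a simple model path from $s$ to a goal avoiding $Y\cup\{e\}$. \hfill$\blacksquare$

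\subsection{Proof of Theorem~\ref{thm:small}}\label{app:small}

By the two lemmas, $R$ is a router for $(Z,Y)$ whenever it is queried. Call one execution of lines~\ref{l:prepare}--\ref{l:swap} an \emph{attempt}. The sets $Z$ and $Y$ do not change while \textsc{Prepare} runs. Each attempt executes at least one action, so the bookkeeping between two actions is $O(1)$ and the budget is respected.

The path in line~\ref{l:run} avoids $Y$. Each attempt that reaches line~\ref{l:swap} therefore adds a new element of $\X$ to $Y$, and there are at most $k+1$ attempts.

The path of an attempt is simple, so it has at most $n$ actions. \textsc{Prepare} needs at most $|Z|\le n$ units and receives one before each action of the attempt, beginning with the first. It has thus finished by the $n$th action. Lines~\ref{l:run} and~\ref{l:wait} together execute at most $n$ actions.

All other actions are fillers in line~\ref{l:extend}. The sets $N$ of different extensions are disjoint, so all extensions together cost at most $n$ units. Each of these fillers follows $K$ units of that work, so there are at most $n/K$ of them. This proves the bound.

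Every pair in $Y$ has been observed to be incorrect. Under Assumption~\ref{as:small} the current state is therefore always alive for $Y$, and line~\ref{l:switch} is never reached. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:large}}\label{app:large}

A planned path avoids all earlier spheres. Hence the center of a new sphere is a pair of $\X^\xi$ at distance at least $\delta$ from all earlier centers with the same action. There are at most $\mathcal P(\delta)$ centers, and so at most $\mathcal P(\delta)+1$ planned paths, each with at most $n$ actions.

We record membership in $Y$ for loaded pairs only. Each loaded state is compared with each center once, when the later of the two appears. Each center also causes one backward search, with $O(b)$ operations per loaded state. The comparisons and rebuilds thus cost at most $n\mathcal P(\delta)$ units, and the extensions cost at most $n$ more. There are at most $n(\mathcal P(\delta)+1)/K$ fillers. Assumption~\ref{as:large} excludes line~\ref{l:switch}, and the bound follows. \hfill$\blacksquare$

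\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

Write $x^+=\max\{x,0\}$. In a graph with all out-degrees equal to $b$, a vertex set $W$ that no arc leaves contains exactly $b|W|$ arcs. Therefore
\begin{equation}\label{eq:cut}
\#\{\text{arcs entering }W\}=\sum_{v\in W}(\mathrm{in}(v)-b).
\end{equation}

\begin{lemma}\label{lem:trails}
Whenever \textsc{Update} loads a set $N$, the arcs of $H^\circ$ with tails in $N$ can be partitioned into at most $\max\{1,\Delta\}$ trails in $O(b|N|)$ operations.
\end{lemma}

\emph{Proof.} Let $J$ be the graph formed by these arcs. No arc of $H^\circ$ leaves the previously loaded set $Z$, so every vertex of $J$ is reachable from $s$ within $J$. Let $\sigma=\sum_v(\mathrm{in}_J(v)-\mathrm{out}_J(v))^+$. A vertex $v\in N$ contributes at most $(\mathrm{in}^\circ(v)-b)^+$. The vertices of $Z$ together contribute the number of arcs from $N$ to $Z$, which by \eqref{eq:cut} is at most $\sum_{v\in Z}(\mathrm{in}^\circ(v)-b)^+$. Hence $\sigma\le\Delta$, and clearly $\sigma\le b|N|$. Add $\sigma$ arcs to balance all degrees, compute an Euler tour, and delete the added arcs. At most $\max\{1,\sigma\}$ trails remain. \hfill$\square$

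\emph{The sweep is well defined.} Each surprise is a different element of $\X$, so there are at most $k$ surprises and $k+1$ rounds. After \textsc{Update}, the set $Z$ is closed under $f^\circ$ and contains $s_0$ and all outcomes in $L_0$. It therefore contains every state visited in the sweep before the round is interrupted, and $H$ has all out-degrees equal to $b$. Until that interruption, every non-goal outcome observed in the sweep agrees with $H$. In particular, once the robot enters $C$ it stays there, fillers included. The trails contain no pair of $L_0$, so they are trails of both $H^\circ$ and $H$.

A loaded pair is placed on a trail once, and is removed only after it has been executed. Suppose that at the start of a pass no trail had an arc with tail in $C$. Then every pair at a state of $C$ would have been executed, with an outcome in $C$. No goal would be reachable from $C$ under $f$, a contradiction. So line~\ref{l:choose} always finds a trail.

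\emph{Time in terms of passes.} Let $Q$ be the number of passes. Since $|L|\le nb$, each call of \textsc{Update} and each execution of line~\ref{l:choose} takes $O(nb)$ operations, that is, at most $n$ units. There are thus at most $n(k+1+Q)$ fillers. Each round and each pass follows one stored path of fewer than $n$ actions. Each pair is executed as part of a suffix $P$ at most once. By Theorem~\ref{thm:small}, at most $2n(k+1)$ actions precede the sweep. Altogether,
\begin{equation}\label{eq:time}
T\le nb+4n(k+1)+2nQ.
\end{equation}

\emph{Counting passes.} A pass is \emph{incomplete} if a surprise occurs or a goal is reached during it. Any other pass is \emph{whole} if $P$ is an entire trail, and \emph{partial} otherwise.

An incomplete pass ends its round, so there are at most $k+1$ of them.

A whole pass decreases $|\Tr|$ by one. At most $k+1$ sets $N$ are loaded, each adding at most $\max\{1,\Delta\}$ trails. Otherwise $|\Tr|$ grows only when a trail is split. This happens when a surprising pair is removed, either alone or as the last arc of the executed part of $P$, and so at most $k$ times. The number of whole passes is therefore at most
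\[
(k+1)\max\{1,\Delta\}+k\le(k+1)(\Delta+2).
\]

In a partial pass, call the arc just before $P$ on its trail the \emph{entry arc}. By the choice of $P$, its tail is outside $C$ and its head is in $C$. After the pass it is the last arc of its trail. Trails are never lengthened, so no arc is an entry arc twice. The component $C$ is fixed within a round, and $H$ redirects at most $k$ arcs. By \eqref{eq:cut}, the number of arcs of $H$ entering $C$ is at most
\[
\sum_{v\in C}(\mathrm{in}^\circ(v)-b)+k\le\Delta+k.
\]
There are thus at most $(k+1)(\Delta+k)$ partial passes.

Summing gives $Q\le(k+1)(2\Delta+k+3)$, and \eqref{eq:time} yields the first bound. Each whole or partial pass removes an arc, so also $Q\le k+1+nb$. Since $k\le nb$, this gives $T=O(n^2b)$.

\emph{Reversible models.} For $u\ne v$, match the arcs $u\to v$ of $H^\circ$ bijectively with the arcs $v\to u$. The partner of an entry arc leaves $C$ in $H^\circ$, but no arc leaves $C$ in $H$. The partner must therefore be in $L$. Distinct entry arcs have distinct partners, so the entire sweep has at most $k$ partial passes. With $\Delta=0$ we obtain $Q\le4(k+1)$, and \eqref{eq:time} gives $T\le nb+12n(k+1)$. \hfill$\blacksquare$

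\subsection{Proof of Theorem~\ref{thm:doors}}\label{app:doors}

The non-goal states are $x_1,\dots,x_n$, and the robot starts at $x_1$. Two actions move left and right, with loops at the ends. This leaves $(b-2)n$ other pairs.

(a) Choose $k+1$ of these pairs, at states of the largest possible indices, to be \emph{doors}. The rest are loops. In the model every door leads to the goal, so the model is reversible. In the environment one door is real and the other $k$ lead to $x_1$. Every state has a path of correct pairs through the real door, so Assumption~\ref{as:small} holds.

Run a deterministic algorithm while answering $x_1$ at every door. If some door is never tried, make it the real one, so that $T=\infty$. Otherwise make real the door whose first trial comes last. The robot then tries all $k+1$ doors. Each trial of a door at $x_i$ ends a separate walk from $x_1$ with at least $i$ actions. Every door has index at least $n-q+1$, and their average index is at least $(n+1)/2$. This proves the deterministic bound.

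If the real door is chosen uniformly, a deterministic algorithm that always reaches the goal tries $(k+2)/2$ distinct doors on average. Averaging over the random choices of a randomized algorithm gives the second bound.

(b) Let all $(b-2)n$ pairs be loops in the model, and let a uniformly random one lead to the goal in the environment. At least half of them must be tried in expectation. \hfill$\blacksquare$

\emph{Covering numbers.} In (a), take $b=3$, $k+1=\lfloor n/2\rfloor$ and $\xi=0$. Place $x_1$ at distance $2\delta/3$ from every other state, and any two other states at distance $4\delta/3$. One sphere centered at $x_1$ covers all doors, so $\mathcal C(\delta)=1$. The sphere around a false door contains no other door and no left or right move, so Assumption~\ref{as:large} holds. Yet $\Omega(n^2)$ actions are needed, while $|\St|(\mathcal C(\delta)+1)=2n+2$.

\subsection{Proof of Theorem~\ref{thm:trees}}\label{app:trees}

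We describe two actions. Any further actions are correctly modeled loops, which do not affect the deficiency.

\emph{Parameters.} Let $p=2^r$ be the largest power of two that is at most $\max\{\Delta,k/2\}$. Then $2\le r\le\log_2(\Delta+k)$ and $p>(\Delta+k)/6$. Set
\[
\ell=\lfloor k/(2r+4)\rfloor,\qquad m=\lfloor n/2\rfloor-\ell(p-1).
\]
The hypothesis on $k$ gives $\ell\ge2$. Since $\ell p\le k(\Delta+k)/8\le n/8$, we have $m\ge n/4$.

\emph{The model.} The non-goal states form three parts.
\begin{itemize}
\item A final corridor $y_1,\dots,y_{\lceil n/2\rceil}$. One action moves forward, entering the goal from the last state. The other moves backward, with a loop at $y_1$.
\item An initial corridor $x_1,\dots,x_m$, with the robot starting at $x_1$. One action moves forward, entering the root of tree $1$ from $x_m$. The other is a loop, except that at $x_1$ it leads to the goal.
\item Complete binary trees $1,\dots,\ell$, each with $p-1$ nodes. At an internal node the actions lead to the children. The $p$ pairs at the leaves are the \emph{exits} of the tree.
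\end{itemize}
The \emph{ports} of a tree are a list of $p$ nodes in which the root occurs twice and every other node once. For $j\ge2$, the exits of tree $j$ lead bijectively to the ports of tree $j-1$. As an exception, one of the two exits that would lead to the root of tree $1$ leads to $x_1$.

If $p\le\Delta$, all exits of tree $1$ lead to $x_1$. Then $x_1$ has in-degree $p+2$ in $H^\circ$ and all other states have in-degree at most $2$, so the deficiency is $p\le\Delta$. If $p>\Delta$, then $p\le k/2$, and we let the exits of tree $1$ lead bijectively to the ports of tree $\ell$. All in-degrees are then $2$, and the deficiency is $0$.

\emph{The environment.} In each tree $j$, choose an exit $z_j$ uniformly and independently. The \emph{spine} of tree $j$ consists of the $r$ nodes from its root to the leaf of $z_j$. The environment agrees with the model except as follows.
\begin{itemize}
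\item The exit $z_j$ leads to the root of tree $j+1$, or to $y_1$ if $j=\ell$.
\item Any other exit leads to $x_1$ if it belongs to tree $1$, or if its modeled outcome lies on a spine.
\item The second action at $x_1$ is a loop.
\end{itemize}
A spine accounts for $r+1$ ports. The second rule changes exits of tree $1$ only in the case $p>\Delta$, where $p\le k/2$. The number of incorrect pairs is thus at most
\[
\ell+(\ell-1)(r+1)+1+k/2\le\ell(r+2)+k/2\le k.
\]
The goal is reachable from both corridors, using $z_1,\dots,z_\ell$ for the initial one. From any tree node, exits other than the $z_j$ lead down to $x_1$. So the goal is reachable from every state.

\emph{Optimism.} The final corridor is modeled correctly, and no action leads from it to another non-goal part. Each of the other $\lfloor n/2\rfloor$ states can reach $x_1$ in the model. For $p\le\Delta$ this follows by descending through the trees. For $p>\Delta$ these states form a connected balanced graph, which is strongly connected. Their modeled distance to the goal is therefore at most $\lfloor n/2\rfloor$. Their true distance is at least $\lceil n/2\rceil$, since the final corridor must be crossed.

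\emph{The bound.} By averaging, it suffices to bound $\mathbb E[T]$ over this distribution for a deterministic algorithm that always reaches the goal. Let stage $j$ run from the first visit to tree $j$ until the first execution of $z_j$. The later trees and the final corridor can be reached only through $z_j$, so the $\ell$ stages all occur and are disjoint.

Fix $z_1,\dots,z_{j-1}$. Before $z_j$ is executed, the outcome of every executed pair is determined by these choices. The robot therefore tries the exits of tree $j$ in an order that does not depend on $z_j$, until it meets $z_j$. In expectation it first tries $(p-1)/2$ wrong exits.

A wrong exit of tree $j$ leads to $x_1$ or to a node of tree $j-1$ off its spine. From a node off a spine, every action leads to $x_1$ or to another such node in the same or a lower tree. This is because its children are off the spine, and none of its exits is a chosen one. So after each wrong exit, the robot must cross the whole initial corridor before it can return to tree $j$. Hence
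\[
\mathbb E[T]\ge\ell\cdot\frac{p-1}{2}\cdot m
\ge\frac{k}{4(r+2)}\cdot\frac{\Delta+k}{16}\cdot\frac n4,
\]
where we used $p-1\ge3p/4>(\Delta+k)/8$. Since $r\le\log_2(\Delta+k)$, the theorem follows. \hfill$\blacksquare$

\end{document}
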